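# The Price of Re-Anchoring: Nearly Tight Worst-Case Recovery Costs for Verifier-Gated Multi-Agent Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifier-gated reflection commits a memory edit only when a test certifies that it helps, and forgets the edits it rejects. Its convergence theory assumes that helpful edits remain available after the environment changes. We show that this assumption has an unavoidable price, and that the team's decomposition sets it. Over $S$ stationary segments, the worst-case number of pass/fail verifier calls needed to recover from one change scales as $\min\{S,\Lambda\}^2$, where $\Lambda$ measures the asymmetry of the decomposition.

The upper bound holds for every finite task family solvable from verifier calls, provided policies may randomise and abstain. Its overhead is polynomial in the solver's number of calls, the inverse accuracy, and the logarithms of the family size and horizon. Its proposer need not be computationally efficient. The lower bound holds, up to a factor $\log^2 S$, on an easily solved family that exists for every decomposition. It covers every statistically sound gate and every proposer that sees a bounded number of test outcomes of the current memory.

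Against environments that react to commits, the worst-case total cost is $S\min\{S,\Lambda\}^2$ up to the same factors. For pairwise-coupled workers with at most $A$ actions each, $\Lambda$ is within a factor $3A^2$ of the Lovász number of the complement of the coupling graph. For unrestricted utilities, $\Lambda$ is the number of joint outputs.

## 1 Introduction

Teams of LLM agents increasingly adapt by editing a shared memory under the control of an external verifier. Chen et al. (2026) formalise this practice as Stochastic Reflective Memory Ascent (SRMA): propose an edit, evaluate it, and keep it only if the risk strictly falls. They prove convergence when proposals have enough *corrective mass*. They also observe that the guarantee restarts after a change of environment, provided the same hypothesis holds on the new segment.

That proviso leaves three questions open. First, can any proposer supply corrective mass at the stale memories that earlier environments leave behind? Second, what is the switching regret of gated reflection? Chen et al. list both gaps among their limitations. Third, does the decomposition of the task affect what the gate can learn? In their analysis it controls only the workers' equilibrium slack.

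One quantity governs all three. Let $\Lambda$ be the asymmetry of the decomposition (Definition 4), let $S$ bound the number of stationary segments, and put

$$W=\min\{S,\Lambda\}.$$

We study noisy pass/fail verification, with policies that may randomise and abstain. In the worst case one recovery costs about $W^2$ verifier calls. All recoveries together cost about $SW^2$ calls if the environment may react to commits. Without a useful decomposition, recovery can therefore become slower as the team's history grows, although each task remains easy.

The reason is that a gate records information only through improvements, and each improvement uses up room for further ones. A new environment can place its information at outputs that the team rarely produces, so that a change restores only about $1/\Lambda$ of that room. Gains then average about $1/S+1/\Lambda$, and certifying such a gain takes about $W^2$ calls.

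Our contributions are: **(1)** a determination of $\Lambda$ for pairwise coupling, up to a factor depending only on the action-set size, by the Lovász number (Sec. 3.2); **(2)** lower bounds on recovery and total cost for every decomposition, against sound gates and proposers with bounded pass/fail feedback (Sec. 3.3); **(3)** a proof that such proposers have SRMA drift constant $O(1/W)$ on the same tasks, even with an exact gate (Sec. 3.3); and **(4)** schemes that attain the same dependence on $S$ and $\Lambda$ for every finite solvable task family, with no corrective-mass assumption (Sec. 3.4).

## 2 Related Work

**Gated self-improvement.** Sengupta (2026) and Sun et al. (2026) design statistically valid acceptance rules, and Cai et al. (2026) lower-bound the cost of validating a given small improvement. We show that, over a sequence of easy tasks, proposers cannot avoid small improvements. The convergence analyses of Chen et al. (2026) and Ilin and Richtárik (2026) take local progress as a hypothesis. We ask how much progress is achievable.

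**Evolvability and elitist search.** The closest earlier results concern Valiant's (2009) model of evolution. Feldman (2008) simulates correlational statistical queries by selection, with decreases in performance allowed when the starting point is arbitrary. Kanade, Valiant and Vaughan (2010) handle slowly drifting targets and make the decreases small. Feldman (2012) obtains monotone simulations for quadratic loss under a fixed distribution. We allow arbitrary finite output spaces and abrupt changes, and forbid decreases.

We borrow two ideas from this work. Splitting a policy into a working part and a small probing part is due to Kanade et al. Running a solver against the current model to find a distinguishing query is due to Feldman (2012). Doerr and Lengler (2017) study the cost of elitism in static black-box optimisation.

**Geometric and statistical tools.** Section 3.2 rounds a vector colouring (Karger, Motwani and Sudan 1998) by a random hyperplane (Goemans and Williamson 1995), as Balla, Janzer and Sudakov (2024) do for MaxCut. The lower bound combines parity hiding (Kearns 1998), write-once storage (Rivest and Shamir 1982), and a standard change of measure. The upper bound uses an $\ell_p$ potential of the kind familiar from online learning (Grove, Littlestone and Schuurmans 2001).

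## 3 Methodology

### 3.1 Problem Formulation: Gated Reflection in a Changing Environment

Let $\mathcal X$ be the finite set of joint outputs. A *decomposition* is a linear space $\mathcal L\subseteq\mathbb R^{\mathcal X}$ of admissible utilities, containing the constants and some non-constant function. For example, let $\mathcal X=\prod_{i=1}^N\mathcal X_i$ and let $G$ be a graph on the workers. The utilities in Assumption 1 of Chen et al. form the space

$$\mathcal L_G=\Big\{\sum_i u_i(x_i)+\sum_{ij\in E(G)}\psi_{ij}(x_i,x_j)\Big\}.$$

An *environment* $e$ consists of a distribution $\mu_e$ on a finite set of queries and, for each query $q$, a utility $U_e(q,\cdot)\in\mathcal L$ with values in $[0,1]$.

A *policy* is an array $\pi(x\mid q)\ge0$ with $\sum_x\pi(x\mid q)\le1$. The missing mass is abstention, which scores zero. Policies may correlate the workers, as an orchestrator does when it samples a plan. The value and gap of a policy are

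$$J_e(\pi)=\sum_{q,x}\mu_e(q)\pi(x\mid q)U_e(q,x),\qquad V_e(\pi)=\max_{\pi'}J_e(\pi')-J_e(\pi).$$

Note that $J_e$ is linear. A *verifier call* on $\pi$ returns an independent Bernoulli variable with mean $J_e(\pi)$.

**Definition 1 (Solvable Task Family).** A task family is a finite set $\mathcal C$ of environments. Put $H=\max\{2,\log_2|\mathcal C|\}$. For an integer $Q\ge1$, a *$(Q,\epsilon)$-solver* is a randomised adaptive algorithm that makes at most $Q$ calls and, in each $e\in\mathcal C$, returns a policy of gap at most $\epsilon$ with probability at least $2/3$.

A solver may try bad policies and remember their scores. Gated reflection does not retain such scores.

**Definition 2 (Gated Reflection Scheme).** A scheme has a countable set of memories, an initial memory, a policy $\pi_m$ for each memory $m$, and a proposal kernel $P$. Round $t$, started at memory $m$, has three steps.

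1. The proposer sees the outcomes $o\in\{0,1\}^b$ of $b$ free calls on the *incumbent* $\pi_m$, and draws a candidate $m'\sim P(\cdot\mid m,o)$.
2. The gate runs a possibly randomised sequential test, which may depend on $t,m,m'$. It makes a finite, positive number of calls on $\pi_m$ and $\pi_{m'}$.
3. If the gate accepts, $m'$ is committed. Otherwise the memory stays $m$.

The scheme is *$\delta$-sound* over $T$ rounds if there are levels $\delta_t$ with $\sum_{t\le T}\delta_t\le\delta$ such that each round-$t$ test accepts with probability at most $\delta_t$ on any two coins for which the candidate's mean is at most the incumbent's.

The confidence gate in Proposition 4 of Chen et al. is sound in this sense.

**Definition 3 (Recovery Cost).** A *schedule* is a sequence $e_1,\dots,e_T\in\mathcal C$, divided into segments on which it is constant. It is *oblivious* if fixed in advance, and *reactive* if $e_t$ may depend on everything before round $t$. A round is *$\epsilon$-stale* if its incumbent has gap greater than $\epsilon$. The *$\epsilon$-recovery cost* of a segment is the number of gate calls in its $\epsilon$-stale rounds. The *total cost* is the sum over segments.

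If each gate call is charged the incumbent's gap, the resulting switching regret is at least $\epsilon$ times the total cost. It is at most the total cost plus $\epsilon$ per call.

### 3.2 Decomposition Asymmetry and the Coupling Graph

For a measure $c$ on $\mathcal X$, write $f(c)=\sum_xc(x)f(x)$.

**Definition 4 (Asymmetry).** A *spike* is a function $f\in\mathcal L$ with $f\ge0$ and $\max f=1$. The asymmetry $\Lambda$ is given by

$$\frac1\Lambda=\max_{c}\ \min_{f\text{ spike}}f(c),$$

where $c$ ranges over distributions on $\mathcal X$. A maximiser $c$ is called a *centre*.

The number $\Lambda-1$ is Minkowski's classical measure of asymmetry of the convex hull of the evaluation functionals on $\mathcal L$. The uniform distribution shows that $\Lambda\le|\mathcal X|$. Indicator functions give equality when $\mathcal L=\mathbb R^{\mathcal X}$.

**Lemma 1 (Hidden Spikes and Mirror Policies).**

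(a) There is a distribution $\nu$ on spikes with $\mathbb E_{f\sim\nu}f(x)\le1/\Lambda$ for every $x$.

(b) Let $c$ be a centre, played on every query. Every policy $g$ has a *mirror* policy $\bar g$ such that $J_e(\bar g)=J_e(c)-J_e(g)/\Lambda$ in every environment.

*Proof.* Part (a) is the minimax theorem, applied to the compact convex hull of the spikes.

For (b), fix $q$ and consider the linear functional $u\mapsto u(c)-u(g(\cdot\mid q))/\Lambda$ on $\mathcal L$. It is non-negative whenever $u\ge0$, because then $\max u\le\Lambda u(c)$. By Farkas' lemma it is a non-negative combination of point evaluations. Taking $u=1$ shows that the coefficients sum to at most one. Use them as $\bar g(\cdot\mid q)$. ∎

For a graph $G$ with at least one edge, let $\vartheta$ be the Lovász number of its complement. We use three standard facts (Lovász 1979; Karger, Motwani and Sudan 1998).

- $\vartheta$ is the maximum of $\sum_{i,j}Y_{ij}$ over positive semidefinite matrices $Y$ of trace one that vanish on distinct non-adjacent pairs.
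- There are unit vectors $v_i$ with $\langle v_i,v_j\rangle=-1/(\vartheta-1)$ on every edge.
- $\vartheta$ lies between the clique number and the chromatic number of $G$.

**Theorem 1 (Asymmetry of Pairwise Coupling).** If $G$ has an edge and $2\le|\mathcal X_i|\le A$ for all $i$, the asymmetry of $\mathcal L_G$ satisfies

$$\vartheta\le\Lambda\le3A^2\vartheta.$$

*Proof.* For the lower bound, take an optimal $Y$ and surjections $\xi_i:\mathcal X_i\to\{\pm1\}$. For $\sigma\in\{\pm1\}^N$ put

$$u_\sigma(x)=\sum_{i,j}Y_{ij}\sigma_i\sigma_j\xi_i(x_i)\xi_j(x_j).$$

This function lies in $\mathcal L_G$, is non-negative, and has maximum at least $\vartheta$. Its average over $\sigma$ is identically one. So for every $c$, some $\sigma$ has $u_\sigma(c)\le1$, which gives $\Lambda\ge\vartheta$.

For the upper bound, let $c=\prod_i c_i$ be uniform and let $u\in\mathcal L_G$ be non-negative. Write $u=u(c)+\sum_iu_i+\sum_{ij}\psi_{ij}$, where each $u_i$ has mean zero and each $\psi_{ij}$ has mean zero in either argument. Fix $x$, and put $T_1=\sum_iu_i(x_i)$ and $T_2=\sum_{ij}\psi_{ij}(x_i,x_j)$.

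For any signs $\sigma_i$, the measures $c_i+\sigma_i(\mathbf 1_{x_i}-c_i)/A$ are probability distributions. Integrating $u$ against their product gives

$$0\le u(c)+\frac1A\sum_i\sigma_iu_i(x_i)+\frac1{A^2}\sum_{ij}\sigma_i\sigma_j\psi_{ij}(x_i,x_j).\tag{1}$$

Let $\sigma_i$ be the sign of the inner product of $v_i$ with a common standard Gaussian vector. Then $\mathbb E\sigma_i=0$, and $\mathbb E\sigma_i\sigma_j=-\tau$ on every edge, where

$$\tau=\frac2\pi\arcsin\frac1{\vartheta-1}\ge\frac2{\pi(\vartheta-1)}.$$

Averaging (1) gives $T_2\le A^2u(c)/\tau$. Taking all signs negative in (1) gives $T_1\le Au(c)+T_2/A$. Hence

$$u(x)\le(1+A)(1+A/\tau)\,u(c)\le3A^2\vartheta\,u(c).\qquad∎$$

With bounded action sets, every bipartite coupling graph therefore has constant asymmetry, however large its degrees. A clique of $N$ workers has asymmetry of order $N$.

### 3.3 Why Recovery Slows Down: A Lower Bound for Sound Gates

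**Theorem 2 (Re-Anchoring Lower Bound).** There is an absolute constant $c_0>0$ with the following property. Fix a decomposition and integers $S\ge2$ and $b\ge0$, and let $W=\min\{S,\Lambda\}$. There is a task family with a $(Q,0)$-solver and

$$Q,\ H\le\operatorname{poly}\big(b,\log S,\log\log(4|\mathcal X|)\big)$$

on which every $\frac1{20}$-sound scheme with $b$ free calls per round, run for $T\ge S^3$ rounds, satisfies both statements below.

(a) For some oblivious schedule with at most $S$ segments, the final segment has $\frac1{10}$-recovery cost at least $c_0W^2/\log^2S$ with probability at least $1/2$.

(b) For some randomised reactive schedule with at most $S$ segments, the total $\frac1{10}$-recovery cost is at least $c_0SW^2/\log^2S$ with probability at least $1/2$.

**Pointer construction.** Put

$$D=\lceil\log_2S\rceil,\qquad \eta=\frac1{100(b+1)S^2},\qquad s=\lceil\log_2(400S^3)\rceil.$$

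Let $r$ be the least integer with $2^r\ge\max\{S\ln|\mathcal X|,\ 200\cdot2^bS^4/\eta^2\}$.

Draw spikes $f_p$, indexed by $p\in\{0,1\}^r$, independently from the distribution in Lemma 1(a). Since $e^t\le1+2t$ on $[0,1]$,

$$\mathbb E\sum_x\exp\Big(\sum_pf_p(x)\Big)\le|\mathcal X|\exp(2^{r+1}/\Lambda).$$

We may therefore fix spikes such that

$$2^{-r}\sum_pf_p(x)\le\frac2\Lambda+\frac1S\le\frac3W\qquad\text{for every }x.\tag{2}$$

Also fix $\phi\in\mathcal L$ with minimum $-1$ and maximum $1$.

An environment is a pair $(z,\iota)$. Here $z$ consists of strings $z_{i,l}\in\{0,1\}^r$ for levels $i\in[D]$ and lines $l\in\{0,1\}$. The environment is *live* if $\iota=1$ and a *decoy* if $\iota=0$. Define pointers $p_0=0$ and $p_i=z_{i,0}\oplus z_{i,1}$, and call $p_D$ the *key*.

With probability $1/2$ the query is a uniform *hint* $(i,l,j)\in[D]\times\{0,1\}\times[r]$. Otherwise it is a uniform string $y\in\{0,1\}^r$. The utilities are

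$$U((i,l,j),x)=1-\tfrac12(1-z_{i,l,j})f_{p_{i-1}}(x),\qquad U(y,x)=\tfrac14\big(1+\iota(-1)^{y\cdot p_D}\phi(x)\big).$$

They lie in $\mathcal L$ and take values in $[0,1]$. Every policy has value at most $3/4$, and $H=2Dr+1$.

The family is easy to solve. Given $p_{i-1}$, play a maximiser of $f_{p_{i-1}}$ on hint $(i,l,j)$ and abstain elsewhere. This policy has value $(1+z_{i,l,j})/(8Dr)$. By Hoeffding's inequality, $O((Dr)^3\log(Dr))$ calls read all of $z$, level by level, with probability at least $2/3$. An optimal policy for $(z,1)$ is also optimal for $(z,0)$. This proves the claims about $Q$ and $H$.

Let $F_z=J_{(z,0)}$ and $\hat\pi(p)=\mathbb E_y\big[(-1)^{y\cdot p}\sum_x\pi(x\mid y)\phi(x)\big]$. Then

$$J_{(z,1)}(\pi)=F_z(\pi)+\tfrac18\hat\pi(p_D),\qquad V_{(z,1)}(\pi)\ge\tfrac18\big(1-\hat\pi(p_D)\big).\tag{3}$$

Call $\pi$ *informed* if $|\hat\pi(p_D)|>\eta$. In a live environment, an uninformed policy has gap greater than $1/10$.

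**Counter schedule.** We define a random sequence $z^0,\dots,z^{S-1}$. In $z^0$, the strings $z_{i,0}$ are independent and uniform, and all $z_{i,1}$ are zero.

Write $k$ with $D$ binary digits, level 1 being the most significant. In passing from $k-1$ to $k$, exactly one digit changes from 0 to 1, say at level $i$. Obtain $z^k$ from $z^{k-1}$ as follows:

- Draw a fresh uniform $z_{i,1}$.
- At each level $i'>i$, draw a fresh uniform $z_{i',0}$ and reset $z_{i',1}=0$.

Thus $z_{i,1}=0$ whenever digit $i$ is zero. Write $F_k=F_{z^k}$.

**Lemma 2 (A Change Restores Little Room).** Each key is uniform conditionally on the preceding arrays. For $k\ge1$ and every policy $\pi$, conditionally on $z^0,\dots,z^{k-1}$,

$$\mathbb E\big(F_{k-1}(\pi)-F_k(\pi)\big)_+\le\frac{3F_{k-1}(\pi)}W,\qquad \mathbb E\Big(\sqrt{F_{k-1}(\pi)}-\sqrt{F_k(\pi)}\Big)_+\le\frac3W.$$

*Proof.* The initial key is uniform. At a later step with changing level $i$, the new pointers $p_i,\dots,p_D$ are conditionally uniform.

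Utilities at levels $i'<i$ do not change. Those at level $i$ can only rise, since $p_{i-1}$ is unchanged and a zero string is overwritten. At a level $i'>i$, the utility of $x$ falls by at most $f_{p_{i'-1}}(x)/2$, where the pointer is the new one. By (2) this has mean at most $3/(2W)$.

Every hint utility is at least $1/2$, so each falls in expectation by at most a fraction $3/W$ of its old value. Decoy utilities on the remaining queries are constant. Summing proves the first bound. The second follows from $\sqrt a-\sqrt{a'}\le(a-a')/\sqrt a$ for $a>a'\ge0$. ∎

**Lemma 3 (The Key Cannot Be Guessed).** Suppose a segment starts at a memory $m$, and its key is uniform and independent of $m$. Follow the segment up to and including its first commit, for at most $S^3$ rounds. The probability that $\pi_m$ or any candidate is informed is at most $1/(100S)$.

*Proof.* Parseval's identity gives $\sum_p\hat\pi(p)^2\le1$. So a fixed policy is informed for at most a fraction $2^{-r}\eta^{-2}$ of the keys.

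Until the first commit, each candidate's conditional law is dominated by $\sum_oP(\cdot\mid m,o)$. This measure has mass $2^b$ and does not depend on the key. A union bound gives probability at most $(1+2^bS^3)2^{-r}\eta^{-2}\le1/(100S)$. ∎

Suppose the incumbent and the candidate have values $a$ and $a'$. Call an acceptance after $n$ gate calls in that round *unearned* if

$$\sqrt{a'}-\sqrt a<\frac1{8s\sqrt n}.$$

**Lemma 4 (Cheap Acceptances Need Large Gains).** If $a,a'\le3/4$, a test of level $\delta_t$ makes an unearned acceptance with probability at most $2\delta_t+2^{2-s}$.

*Proof.* The case $a'\le a$ is soundness. Otherwise put $\Delta=\sqrt{a'}-\sqrt a$, and let $n$ be the largest integer below $(8s\Delta)^{-2}$. We may assume $n\ge1$, so $8s\Delta<1$. The event $E$ of acceptance within $n$ calls depends only on the first $n$ flips of each coin and on the test's own randomness.

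Compare with the null law in which both coins have mean $a'$. The likelihood ratio is $L=\prod_{j\le n}(1+Y_j)$, where under the null the $Y_j$ are independent and centred. Using $a'-a\le2\Delta\sqrt{a'}$,

$$-1\le Y_j\le\frac{a'-a}{1-a'}\le8\Delta\le\frac1s,\qquad \mathbb E_0Y_j^2=\frac{(a'-a)^2}{a'(1-a')}\le16\Delta^2.$$

Since $e^t\le1+t+t^2$ for $t\le1$, we get $\mathbb E_0L^s\le\exp(16ns^2\Delta^2)\le2$. Splitting according to whether $L\le2$ gives

$$\Pr(E)=\mathbb E_0[L\mathbf 1_E]\le2\delta_t+2^{1-s}\mathbb E_0L^s\le2\delta_t+2^{2-s}.\qquad∎$$

*Proof of Theorem 2.* Both parts use a run of at most $S^3$ rounds in which segment $k$ has array $z^k$. Let $\pi_k$ be the incumbent at the start of segment $k$, and $\pi_S$ the incumbent at the end of the run. Put

$$\Gamma_k=\sqrt{F_k(\pi_{k+1})}-\sqrt{F_k(\pi_k)}.$$

By Lemma 4, an unearned acceptance occurs with probability at most $0.1+S^32^{2-s}\le0.11$.

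The policy $\pi_k$ is determined before the fresh randomness in $z^k$. By Lemma 2 and Markov's inequality, the drops $(\sqrt{F_{k-1}(\pi_k)}-\sqrt{F_k(\pi_k)})_+$ over the segments reached sum to at most $30S/W$ with probability at least $0.9$.

Call the run *regular* if this bound holds and no acceptance is unearned. The run is regular with probability at least $0.79$. If a regular run completes all $S$ segments, telescoping gives

$$\sum_{k=0}^{S-1}\Gamma_k\le1+\frac{30S}W\le\frac{31S}W.\tag{4}$$

*Part (a).* First consider the run in which every segment is a decoy lasting $S^2$ rounds. In a regular run every acceptance is an improvement, so all $\Gamma_k\ge0$. Choose $k^*\in\{0,\dots,S-1\}$ uniformly and independently. By (4), with probability at least $0.79\cdot0.9>0.7$ the run is regular and $\Gamma_{k^*}\le310/W$. In that case every acceptance in segment $k^*$ takes at least

$$n_*=\frac{W^2}{(2480s)^2}$$

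calls. In particular, the gate makes at least $n_*$ calls in that segment while $\pi_{k^*}$ is still the incumbent.

Now change the schedule so that segment $k^*$ is live and lasts until round $T$. Couple the two runs through the first $\lceil n_*\rceil\le S^2$ gate calls of that segment. At most $(b+1)S^2$ calls are involved, counting the free ones.

By (3), a call on an uninformed policy has means differing by at most $\eta/8$ in the two runs. So the coupling fails at such a call with probability at most $0.01$. By Lemma 3, an informed policy appears by the first commit with probability at most $0.01$.

Hence, with probability at least $0.68$, the live segment spends at least $n_*$ calls with an uninformed incumbent, whose gap exceeds $1/10$. Averaging over the arrays and $k^*$ yields a fixed schedule with the same guarantee.

*Part (b).* Make every segment live, and start the next segment after each of the first $S-1$ commits. Stop counting at the $S$-th commit or at round $S^3$, whichever comes first.

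By Lemma 3, with probability at least $0.78$ the run is regular and no incumbent or candidate is informed about the key of its segment. All counted rounds are then stale. If fewer than $S$ commits occur, the cost is at least $S^3\ge SW^2$.

Otherwise, suppose the commit in segment $k$ uses $n_k$ calls. It is not unearned, so (3) gives

$$\frac1{8s\sqrt{n_k}}\le\Gamma_k+2\sqrt{\eta/8}\le\Gamma_k+\frac1S.$$

By (4), the left sides sum to at most $32S/W$. Convexity of $t\mapsto t^{-2}$ gives $\sum_kn_k\ge SW^2/(256s)^2$. Since $s=O(\log S)$, both parts follow. ∎

The construction also limits SRMA with a noiseless gate. With the perfectly calibrated risk $R=V_e$, Assumptions 5 and 6 of Chen et al. imply an expected one-round decrease of at least $c_1c_2R^{1+\beta}$, where $\beta\in[0,1]$.

**Corollary 1 (Corrective Drift Must Decay).** Run a proposer from Definition 2 on the family above, with the exact gate that accepts precisely the strict improvements. If those two assumptions hold in every round of every schedule with at most $S$ segments, then $c_1c_2\le600/W$.

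*Proof.* Use the counter schedule with one live round per segment. By Lemma 3, the gap in each round exceeds $1/10$ with probability at least $0.99$. The expected gains therefore sum to at least $0.0099\,Sc_1c_2$.

By (3), the gain in round $k$ is at most $F_k(\pi_{k+1})-F_k(\pi_k)+\eta/4$, plus $1/4$ if an informed policy appears. Telescoping and Lemmas 2 and 3 bound the expected sum by $1+3S/W+S\eta+0.01\le5S/W$. Comparing the two bounds proves the claim. ∎

**Remark 1 (Scope of the lower bound).** The theorem uses the fact that rejected candidates leave no record. A team allowed to store their scores can rerun the solver at $Q$ calls per attempt, whatever $S$ and $\Lambda$ are.

### 3.4 Matching Schemes: Corrective Mass from Any Solver

**Theorem 3 (Re-Anchoring Upper Bound).** Let $0<\epsilon<1/3$ and $0<\delta<1$, and let $\mathcal C$ have a $(Q,\epsilon)$-solver. For all $S$ and $T$ there is a $\delta$-sound scheme with $b=0$ that has the following guarantee. Against every reactive schedule of $T$ rounds and at most $S$ segments, with probability at least $1-\delta$, every segment has $3\epsilon$-recovery cost at most

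$$\min\{S,\Lambda\}^2\cdot\operatorname{poly}(Q,H,1/\epsilon)\cdot\log^2(4T/\delta).$$

The polynomial is universal.

We first turn the solver into a local search over differences of policies. We then realise those differences by actual policies in two ways.

**Lemma 5 (Signed Search Graph).** There are numbers $B=O(H^2Q^4)$ and $\gamma\in(0,1]$, with $1/\gamma=O(HQ^4)$, and a non-empty set of *notebooks* $w$. Each notebook has:

- policies $\alpha_w^+$ and $\alpha_w^-$ whose sum is a policy;
- a list $\mathcal N(w)$ of at most $B$ notebooks;
- a list $\mathcal P(w)$ of at most $B$ policies.

Write $Z_e(w)=J_e(\alpha_w^+)-J_e(\alpha_w^-)$. For every $w$ and every $e\in\mathcal C$, at least one of the following holds:

(i) some $h'\in\mathcal P(w)$ has $V_e(h')\le\epsilon$;

(ii) some $w'\in\mathcal N(w)$ has $Z_e(w')\ge Z_e(w)+\gamma$.

*Proof.* Let $\|\cdot\|$ be the $\ell_H$ norm on $\mathbb R^{\mathcal C}$. For a policy $g$, the vector $\mathbf J(g)=(J_e(g))_{e\in\mathcal C}$ has norm at most $|\mathcal C|^{1/H}\le2$. Put

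$$\lambda=\frac1{24Q},\qquad n=\Big\lceil\frac{8H}{\lambda^2}\Big\rceil,\qquad\gamma=\frac{\lambda^2}{3n},\qquad\Phi(v)=\sqrt{\|v\|^2+\lambda^2}.$$

The function $\Phi$ is convex, differentiable and 1-Lipschitz. We use the standard smoothness inequality for $H\ge2$ (see Ball, Carlen and Lieb 1994):

$$\|v+d\|^2\le\|v\|^2+\langle\nabla\|v\|^2,d\rangle+(H-1)\|d\|^2.$$

Together with convexity of $\Phi$ and concavity of the square root, it gives

$$0\le\Phi(v+d)-\Phi(v)-\langle\nabla\Phi(v),d\rangle\le\frac{H\|d\|^2}{2\lambda}.\tag{5}$$

A notebook has $n$ slots, each holding a sign $\sigma_i$ and a policy $g_i$. Define

$$v=\frac1n\sum_i\sigma_i\mathbf J(g_i),\qquad\alpha_w^\pm=\frac\lambda{n\Phi(v)}\sum_{i:\sigma_i=\pm1}g_i.$$

Since $\lambda\le\Phi(v)\le3$, the sum $\alpha_w^++\alpha_w^-$ is a policy. Fix $w$ and $e$. Then $Z_e(w)=\lambda\rho$, where $\rho=v_e/\Phi(v)\in[-1,1]$. Define the residual of a policy $g$ by

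$$R(g)=J_e(g)-\rho\langle\nabla\Phi(v),\mathbf J(g)\rangle.$$

*A large residual gives an improving edit.* Suppose $|R(g)|\ge3\lambda$, and let $\sigma$ be its sign. Overwriting slot $i$ with $(\sigma,g)$ changes $v$ by

$$d_i=\frac{\sigma\mathbf J(g)-\sigma_i\mathbf J(g_i)}n,\qquad \|d_i\|\le\frac4n.$$

The remainder in (5) is then at most $\lambda/n$. If $\rho_i$ is the new value of $\rho$, it follows that

$$\Phi(v+d_i)(\rho_i-\rho)\ge(d_i)_e-\rho\langle\nabla\Phi(v),d_i\rangle-\frac\lambda n.\tag{6}$$

The average of the $d_i$ is $(\sigma\mathbf J(g)-v)/n$. Also $\langle\nabla\Phi(v),v\rangle=\|v\|^2/\Phi(v)$, so

$$v_e-\rho\langle\nabla\Phi(v),v\rangle=\frac{\rho\lambda^2}{\Phi(v)}\le\lambda.$$

The right side of (6) therefore averages at least $(3\lambda-\lambda-\lambda)/n=\lambda/n$. Some slot has $\rho_i-\rho\ge\lambda/(3n)$, and overwriting it raises $Z_e$ by at least $\gamma$.

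*The solver finds a large residual or a good policy.* For each $\hat\rho\in\frac\lambda2\mathbb Z\cap[-1,1]$, simulate the solver. Answer a call on $g$ with a coin whose mean is $\hat\rho\langle\nabla\Phi(v),\mathbf J(g)\rangle$, clipped to $[0,1]$. These simulations do not depend on $e$.

Take a grid point with $|\hat\rho-\rho|\le\lambda/2$. On any call with $|R(g)|<3\lambda$, the simulated mean is within $4\lambda$ of $J_e(g)$. Couple the simulation with a real run in $e$. The probability that they first disagree at such a call is at most $4\lambda Q=1/6$. So with probability at least $1/2$, the simulation either calls a policy with $|R(g)|\ge3\lambda$ or returns a policy of gap at most $\epsilon$.

Run $\lceil H\rceil+1$ independent simulations at each grid point. By a union bound over $\mathcal C$, some fixed collection of runs succeeds in this sense for every $e$. Let $\mathcal P(w)$ contain their outputs. Let $\mathcal N(w)$ contain all notebooks obtained by overwriting one slot with a policy they call, with either sign. Both lists have size $O(HQ^2n)=O(H^2Q^4)$. ∎

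Both schemes below store a working policy $h$ and a notebook $w$, initialised arbitrarily. They deploy

$$\pi_m=(1-\epsilon)h+\zeta,$$

where the *holding* $\zeta\ge0$ has mass at most $\epsilon$ on each query. A *replacement* changes $h$ to a member of $\mathcal P(w)$. A *trade* changes $w$ to some $w'\in\mathcal N(w)$, and adjusts the holding so that in every environment the gain is exactly

$$\theta\big(Z_e(w')-Z_e(w)\big).\tag{7}$$

The stake $\theta$ depends on the scheme.

**Mirror scheme, for $\Lambda\le S$.** Put $\theta=\epsilon/(2\Lambda)$ and

$$\zeta=\frac\epsilon2\Big(\frac{\alpha_w^+}\Lambda+\overline{\alpha_w^-}\Big).$$

Lemma 1(b) gives $J_e(\zeta)=\frac\epsilon2J_e(c)+\theta Z_e(w)$. Every trade is therefore available and satisfies (7).

**Inventory scheme, for $S<\Lambda$.** Put $\theta=\epsilon\gamma/(5S(B+3))$. The memory also stores $\zeta$, initially zero, and a flag, initially *unstocked*.

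When the flag is unstocked, no trade is available. Instead there is one *stocking* move, which sets the flag to stocked and adds $\theta I_w$ to $\zeta$, where

$$I_w=\sum_{w'\in\mathcal N(w)\cup\{w\}}(\alpha_{w'}^++\alpha_{w'}^-).$$

When the flag is stocked, a trade to $w'$ adds $\theta(\alpha_{w'}^+-\alpha_{w'}^--\alpha_w^++\alpha_w^-)$ to $\zeta$ and resets the flag. The holding stays non-negative because it was at least $\theta I_w$, and (7) holds by linearity.

If a move would raise the holding's mass above $\epsilon$ on some query, it is *blocked*, and the current memory is proposed instead.

**Proposer and gate.** In both schemes the proposer picks uniformly among the available moves, of which there are at most $2B$. Only countably many memories are reachable. The gate makes

$$K=\Big\lceil\frac{16\ln(4T/\delta)}{(\theta\gamma)^2}\Big\rceil$$

calls on each of the two policies. It accepts if the empirical gain is at least $3\theta\gamma/4$.

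*Proof of Theorem 3.* By Hoeffding's inequality, the empirical gain in a round errs by $\theta\gamma/4$ or more with probability at most $\delta/(2T)$. The gate is therefore $\delta$-sound. Moreover, with probability at least $1-\delta/2$, in all rounds it accepts every candidate with gain at least $\theta\gamma$ and none with gain below $\theta\gamma/2$. Call this the *accurate event*.

*No move is blocked.* On the accurate event, each committed trade raises $Z_e\in[-1,1]$ by at least $\gamma/2$. A segment thus contains at most $4/\gamma$ trades and $4/\gamma+1$ stockings. Over the whole run, counting a pending proposal, there are at most $5S/\gamma$ of each. A stocking adds mass at most $(B+1)\theta$, and a trade at most $2\theta$. The inventory therefore never exceeds $5S(B+3)\theta/\gamma=\epsilon$.

*Every stale round has a useful move.* Suppose $V_e(\pi_m)>3\epsilon$. Since $V_e(\pi_m)\le(1-\epsilon)V_e(h)+\epsilon$, we have $(1-\epsilon)V_e(h)>2\epsilon$.

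In case (i) of Lemma 5, some replacement gains more than $\epsilon\ge\theta\gamma$. In case (ii), some trade gains at least $\theta\gamma$ if trades are available. If they are not, stocking gains

$$\theta J_e(I_w)\ge\theta\big(J_e(\alpha_{w'}^+)+J_e(\alpha_w^-)\big)\ge\theta\gamma.$$

Call these moves *useful*. Conditionally on the past, each stale round selects a useful move with probability at least $1/(2B)$.

*Counting stale rounds.* On the accurate event, useful moves are committed and $J_e(h)$ never falls within a segment. Each segment therefore contains at most $M=1/\epsilon+9/\gamma$ useful moves.

List the stale rounds in order and put $L=\lceil2B\ln(2T/\delta)\rceil$. By a union bound, with probability at least $1-\delta/2$, every $L$ consecutive entries of this list include a useful move. When both events hold, each segment has at most $(M+1)L$ stale rounds, and its recovery cost is at most $2K(M+1)L$.

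Finally, both schemes have $1/\theta\le5W(B+3)/(\epsilon\gamma)$. Substituting into $K$ proves the bound. ∎

**Corollary 2 (Two-Sided Re-Anchoring Law).** Fix any decomposition and any $S\ge2$, and take $b=0$, $T=S^3$ and $\delta=1/20$. On the family of Theorem 2, consider the best bounds on $\frac1{10}$-recovery cost that a $\delta$-sound scheme can guarantee with probability $2/3$ over schedules with at most $S$ segments. Up to factors polynomial in $\log S$ and $\log\log(4|\mathcal X|)$, they are:

- $\min\{S,\Lambda\}^2$ for the costliest segment, against either oblivious or reactive schedules;
- $S\min\{S,\Lambda\}^2$ in total, against reactive schedules.

For the pairwise decompositions of Theorem 1 with bounded $A$, one may replace $\Lambda$ by $\vartheta$.

*Proof.* Combine Theorem 2 with Theorem 3 at $\epsilon=1/30$, and apply Theorem 1. ∎

## 4 Conclusion

The decomposition of a task controls how well a gated team can keep adapting. When its asymmetry is small, every finite solvable family admits a proposer whose recovery cost does not grow with the number of past changes, apart from logarithms of the horizon. When it is large, some easy families force nearly quadratic growth in recovery cost. Against reactive environments they force nearly cubic growth in total cost, until $S$ reaches $\Lambda$. For pairwise coupling with bounded action sets, the Lovász number locates this transition.

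**Limitations.** The upper bound is an existence result. Its proposer is built from the task family and the solver, the scheme is tuned to $S$ and $T$, and nothing implies that a given LLM behaves this way. The polynomial overhead is not optimised. The lower bound is a worst-case statement for pass/fail feedback, and it does not cover unrestricted diagnostics or a record of rejected candidates' scores. For oblivious schedules we determine the cost of one recovery, but not the optimal total cost.
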